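# A Short Proof of the Convergence Rate of Cost-sensitive Boosting with p-norm Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

When classification errors differ in cost, a classifier can be trained by boosting a p-norm surrogate of the expected cost. Lozano and Abe showed that their method of this kind comes within $9M/(t+2)$ of the optimal loss after $t$ rounds, where $M$ depends only on $p$ and the largest cost. In this paper, we give a short self-contained proof, based on the fact that a round with little progress certifies near optimality. The same argument lowers the constant from 9 to 5. We also show by examples that the conditions left implicit in the original statement, including $p\ge2$, are needed.

## 1 Introduction

In tasks such as lending or fraud screening, some mistakes are far more expensive than others. Several boosting methods take such costs into account, among them AdaCost [4] and GBSE [1]. Lozano and Abe [10] obtained a family of methods by applying gradient boosting [11] to p-norm cost functionals. Their main guarantee, Theorem 4.2 of [10], is the rate $9M/(t+2)$ for a weak learner that solves its problem approximately. Its proof derives a perturbed quadratic recurrence for the excess loss, bounds a cross term, maximizes the recurrence to obtain a base case, and ends with an induction modeled on Zhang [14].

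The method is an instance of the Frank–Wolfe algorithm [5]. The simplest analysis of that algorithm known to us is the one in Jaggi [8], which is followed in [2, 3, 12]. It introduces a schedule of steps $\gamma_t=2/(t+1)$, derives a linear recurrence with coefficients $1-\gamma_t$, and verifies a solution of this recurrence. Applied as it stands, with curvature bound $2M$ and accuracy parameter $\delta=p/8$, it gives $(4+p/2)M/(t+2)$. This yields the theorem for $p\le10$. To cover all $p$, one must also treat the early rounds separately and start the induction after them.

In this paper, we dispense with the schedule, the recurrence and the base case. We bound the excess loss directly by the square root of the progress made in one round, plus the weak learner's error. At the first round that violates the claimed rate, the progress must be below $9M/(t+1)^2$. Taking the square root bounds the excess loss by $7M/(t+1)$, so there is no violation after all. One elementary fact, that the loss never exceeds $M/p$, takes care of the early rounds, the dependence on $p$ and the constraint on the step size. The complete proof consists of Eq. 1, Proposition 3.1 and the paragraph proving Theorem 4.2.

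The simplification lies in the passage from one round to the rate. The two estimates inside Proposition 3.1 are classical (see [12, Lemmas 4.1 and 4.3]), and we prove them in full. Reading the progress estimate backwards, as a bound on the Frank–Wolfe gap, occurs in Lacoste-Julien and Jaggi [9]. Hu [7] avoids a separate case for long steps by taking the curvature constant large enough to dominate that gap, which here is automatic. A first-violation argument is logically an induction, and it is related to the threshold inductions of Garber and Hazan [6].

## 2 Preliminaries

Let $X$ be a set of $n$ training inputs and $Y$ a set of $k$ labels. Predicting $y$ on $x$ costs $C_{x,y}\ge0$, and not all costs are zero. A *stochastic hypothesis* $H$ assigns to each $x$ a probability distribution $H(\cdot|x)$ on $Y$. Define

$$\langle u,v\rangle=\frac1n\sum_{x,y}u_{x,y}v_{x,y},\qquad \|u\|^2=\langle u,u\rangle,$$

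$$L(H)=\frac1n\sum_{x,y}C_{x,y}H(y|x)^p,\qquad M=p(p-1)2^{p-2}\max_{x,y}C_{x,y}.$$

Sums are averaged over the sample, as in the objective in Eq. 2 of [10]. The factor $1/n$ is omitted from the later formulas of that paper, but its estimate $\|f-H\|^2\le4$ requires a normalization. For plain sums, multiply both the tolerance and the bound in Theorem 4.2 by $n$.

We assume $p\ge2$, the range in which $\nabla L$ has the Lipschitz property used in [10]. Section 5 shows that the theorem is false for $1<p<2$, and also without normalization.

For all stochastic $G$ and $H$,

$$\|G-H\|^2\le2\qquad\text{and}\qquad 0\le L(H)\le M/p. \tag{1}$$

Indeed, at each $x$ we have $\sum_y(G-H)^2\le\sum_y|G-H|\le2$ and $\sum_yH^p\le1$, while $\max C_{x,y}\le M/p$.

## 3 Methodology

### 3.1 The Boosting Procedure

Let $\mathcal F$ be a class of stochastic base hypotheses and $\mathcal H$ its convex hull. Figure 1 shows the method of [10].

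> 1. Set $H_0(y|x)=1/k$.
> 2. **For** $t=1,2,\dots$ **Do**
>
>    (a) Form the weights $w_t(x,y)=C_{x,y}H_{t-1}(y|x)^{p-1}$.
>
>    (b) Obtain $f_t\in\mathcal F$ from a weak learner that aims to make $\langle w_t,f_t\rangle$ small.
>
>    (c) Set $H_t=(1-\alpha_t)H_{t-1}+\alpha_tf_t$, with $\alpha_t$ as in Eq. 2.

Figure 1: Method $L_p$-*CSB-A* of Lozano and Abe.

Write $g_t=p\langle w_t,H_{t-1}-f_t\rangle$ for the *edge* of $f_t$. The step size is

$$\alpha_t=\frac{g_t}{M\|f_t-H_{t-1}\|^2},\quad\text{truncated to }[0,1], \tag{2}$$

with $\alpha_t=0$ if $f_t=H_{t-1}$. The quotient is Eq. 10 of [10]. That paper requires each update to be a convex combination, and truncation changes nothing in any run that meets this requirement. We use only the fact that $\alpha_t$ maximizes over $[0,1]$ the quadratic

$$q_t(a)=ag_t-\tfrac M2a^2\|f_t-H_{t-1}\|^2.$$

The weak learner has *error at most* $\epsilon_t$ in round $t$ if

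$$\langle w_t,f_t\rangle\le\inf_{f\in\mathcal F}\langle w_t,f\rangle+\epsilon_t. \tag{3}$$

### 3.2 Relationship Between Progress and Excess Loss

Let $\Delta_t=L(H_t)-\inf_{H\in\mathcal H}L(H)$ be the excess loss. The following proposition says that the loss never increases, and that it can decrease slowly only near the optimum, up to the weak learner's error.

**Proposition 3.1.** *If Eq. 3 holds in round $t\ge1$, then*

$$\Delta_t\le\Delta_{t-1}\le p\epsilon_t+2\sqrt{M(\Delta_{t-1}-\Delta_t)}.$$

*Proof.* Put $H=H_{t-1}$. On $[0,1]$ the second derivative of $u\mapsto C_{x,y}u^p$ lies between $0$ and $M$. Taylor's formula in each coordinate therefore gives, for every stochastic $G$,

$$0\le L(G)-L(H)+p\langle w_t,H-G\rangle\le\tfrac M2\|G-H\|^2. \tag{4}$$

By Eq. 3 and linearity, every $G\in\mathcal H$ has $\langle w_t,G\rangle\ge\langle w_t,f_t\rangle-\epsilon_t$. So the left inequality gives $\Delta_{t-1}\le p\epsilon_t+g_t$.

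To bound $g_t$, let $a=\max(g_t,0)/(2M)$. This lies in $[0,1]$, since $g_t\le p\langle w_t,H\rangle=pL(H)\le M$. The right inequality with $G=H_t$, together with Eq. 1, gives

$$\Delta_{t-1}-\Delta_t\ \ge\ q_t(\alpha_t)\ \ge\ q_t(a)\ \ge\ ag_t-Ma^2\ =\ Ma^2.$$

Hence $\Delta_t\le\Delta_{t-1}$ and $g_t\le2Ma\le2\sqrt{M(\Delta_{t-1}-\Delta_t)}$. □

The untruncated quotient maximizes $q_t$ over all real numbers. Thus the proposition, and Theorem 4.2 below, also hold for untruncated steps as long as the iterates remain stochastic hypotheses.

## 4 Convergence Analysis

We begin with convergence without a rate. Theorem 4.1 of [10] asserts it under an assumption that amounts to $g_t\ge0$. That assumption alone is insufficient (Section 5), and the next theorem identifies exactly what must be added. For prescribed step sizes, the sufficiency of vanishing errors appears in Ye and Bartlett [13]. The converse uses the argument of [9] mentioned above.

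**Theorem 4.1.** *Assume that $H_0\in\mathcal H$ and that $g_t\ge0$ for all $t$. Let $\delta_t=\langle w_t,f_t\rangle-\inf_{f\in\mathcal F}\langle w_t,f\rangle$. Then $L(H_t)\to\inf_{\mathcal H}L$ if and only if $\delta_t\to0$.*

*Proof.* All $H_t$ lie in $\mathcal H$, so $\Delta_t\ge0$. Apply Proposition 3.1 with $\epsilon_t=\delta_t$. The sequence $\Delta_t$ is nonincreasing, so $\Delta_{t-1}-\Delta_t\to0$. Hence $\delta_t\to0$ implies $\Delta_t\to0$.

Conversely, take $f\in\mathcal F$ and $a\in(0,1]$. Eq. 4 with $G=(1-a)H_{t-1}+af\in\mathcal H$ gives

$$ap\langle w_t,H_{t-1}-f\rangle\le\Delta_{t-1}+Ma^2.$$

Since $g_t\ge0$, taking the supremum over $f$ yields $p\delta_t\le\Delta_{t-1}/a+Ma$. If $\Delta_t\to0$, let $t\to\infty$ and then $a\to0$. □

We now prove the main theorem, with the tolerance and the constant of [10]. It uses neither Theorem 4.1 nor its assumptions.

**Theorem 4.2.** *Assume that in every round of $L_p$-CSB-A the weak learner satisfies Eq. 3 with $\epsilon_t\le\frac{M}{2(t+1)^2}$. Then for all $t\ge0$,*

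$$L(H_t)-\inf_{H\in\mathcal H}L(H)\le\frac{9M}{t+2}.$$

*Proof.* Suppose that $t$ is the first index with $\Delta_t>9M/(t+2)$. Since $\Delta_t\le M/p$ by Eq. 1, we have $t+2>9p$. In particular $t\ge3$ and $p\epsilon_t\le M/(t+1)$. The bound holds at $t-1$, so

$$\Delta_{t-1}-\Delta_t<\frac{9M}{t+1}-\frac{9M}{t+2}<\frac{9M}{(t+1)^2}.$$

Proposition 3.1 now gives

$$\Delta_t\le\frac{M}{t+1}+\frac{6M}{t+1}\le\frac{9M}{t+2},$$

where the last step uses $t\ge3$. This is a contradiction. □

The same argument proves the bound $5M/(t+2)$ if one rounds less. A first violation has $t+2>5p\ge10$, so $r=(t+2)/(t+1)\le1.1$. It also has $\Delta_{t-1}-\Delta_t<5M/((t+1)(t+2))$. Proposition 3.1 then gives $(t+2)\Delta_t/M\le r^2/10+2\sqrt{5r}<4.82$, again a contradiction.

## 5 Examples

The following examples show that the conditions made explicit above cannot be dropped. We write $e_y$ for the hypothesis that always predicts $y$.

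**Exponents below 2.** For $p=1$ we have $M=0$, and the step size is undefined. For $1<p<2$, put $A=(3/2)^{p-1}$ and $B=(1/2)^{p-1}$. Take one input, with cost vector

$$\Big(1+B,\ \ 1+A,\ \ \frac{(2k)^{2-p}(A-B)}{p-1},\ \ 0,\dots,0\Big).$$

Choose $k\ge4$ so large that the third cost is the largest. Then $M=pk^{2-p}(A-B)$. Let $G_s=H_0+\frac sk(e_1-e_2)$ for $s\in[-1,1]$, and let $\mathcal F=\{G_{-1},G_1\}$. The function $\varphi(s)=L(G_s)$ has derivative

$$\varphi'(s)=pk^{-p}\big[(1+B)(1+s)^{p-1}-(1+A)(1-s)^{p-1}\big],$$

so $\varphi'(0)=-M/k^2$ and $\varphi'(1/2)=M/k^2$.

If $H_{t-1}=G_s$ and $f_t=G_r$, the quotient in Eq. 2 equals $k^2\varphi'(s)/(2M(s-r))$. At $G_0$ an exact weak learner returns $G_1$, the step is $1/2$, and the next iterate is $G_{1/2}$. There it returns $G_{-1}$, the step is $1/3$, and the next iterate is $G_0$. The method thus cycles forever, with no step truncated. Since $\varphi'(0)\ne0$, the hypothesis $G_0$ is not optimal, and both theorems fail.

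**Unnormalized sums.** Let $p\ge2$ and $k=2$, give all $n$ inputs the costs $(0,1)$, and let $\mathcal F=\{e_1,e_2\}$. An exact learner returns $e_1$, and $\alpha_1=p2^{1-p}/M\le1/2$ whether or not the sums are averaged. With plain sums, $\Delta_1\ge n4^{-p}$. For large $n$ this exceeds the claimed bound $3M$.

**Untruncated steps.** Let $p=k=2$ and give 17 inputs the costs $(0,1)$. Let $\mathcal F=\{f\}$, where $f(2|x)=0$ at one input and $f(2|x)=3/8$ at the other sixteen. The quotient in Eq. 2 is $5/4$. Without truncation, $H_1$ would assign the value $-1/8$ to label 2 at the first input, so it would not be a stochastic hypothesis.

**Nonnegative edges alone.** Take one input with costs $(0,1,1)$. Let $f=(1/3,2/3,0)$ and $\mathcal F=\{e_1,e_2,e_3,f\}$. A learner that always returns $f$ has $g_t=0$, which meets the printed assumption of Theorem 4.1 in [10]. Yet $H_t=H_0$ for all $t$, and $L(H_0)>0=L(e_1)$.

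## 6 Concluding Remarks

We have derived the convergence rate of $L_p$-CSB-A from a single inequality between progress and excess loss, applied in a single round. The argument covers every $p\ge2$ at once, which is the whole range in which the theorem is true, and it improves the constant. The same inequality shows that the method converges whenever the weak learner's errors tend to zero.
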